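# Fastest Distributed Consensus Averaging on Chains of Rhombuses and Layered Networks of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The fastest distributed consensus problem asks for the edge weights that minimize the per-step convergence factor of linear averaging on a given network. For a chain of rhombuses of orders $n_1,\dots,n_m$, the weights $1/(n_i+1)$ have been reported to be optimal. For $m\ge2$ we show that this is true if and only if the largest order satisfies an explicit inequality, and we solve the problem in all remaining cases. The optimal matrix is unique. At most four classes of edges receive different weights, and these are determined by an explicit $4\times4$ matrix.**

**More generally, we solve the problem for every chain of independent layers of arbitrary sizes in which consecutive layers are completely joined. The optimum is obtained from at most three convex minimizations in one variable, and it follows a local formula outside at most five consecutive classes of edges. Using the local formula everywhere loses less than a factor of two in the spectral gap, and this factor is sharp.**

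## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. The iteration is a basic tool in sensor fusion, load balancing and multi-agent coordination. Xiao and Boyd [1] expressed the choice of the fastest weights as a semidefinite program, known as the Fastest Distributed Consensus (FDC) problem. Its counterpart with nonnegative entries is the fastest mixing Markov chain problem [2].

Analytical solutions of these problems have been given for paths [3], for several highly symmetric graphs [4], for chains of completely joined layers of equal size [6], and for petal networks [7]. Fill and Kahn [8] found the fastest birth-and-death chain with a log-concave stationary distribution. Jafarizadeh [9] treated paths with nonuniform distributions and graphs whose vertices are replaced by cliques.

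The closest work is [5], where Jafarizadeh states that in a Chain of Rhombus (CR) network the optimal weight on the $i$-th rhombus is $1/(n_i+1)$. The derivation assumes that eigenvectors supported inside a single rhombus never limit the convergence. That assumption is supported there by identity (22) of [5], which holds only when neighboring rhombuses have equal orders. The assumption fails when one rhombus is large, and in particular for three of the networks tabulated in [5].

In this paper we determine exactly when the weights of [5] are optimal, and we find the optimum when they are not. We then do the same for layered networks with arbitrary layer sizes, which include CR networks and the equal-layer chains of [6]. There are two main steps. First, the internal eigenvalues of two nonadjacent layers cannot both limit the convergence. Second, when some weights are prescribed, all the others can be optimized by solving one eigenvalue problem on two copies of a path glued together.

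The stratification and the edge coordinates that we use come from [4, 5]. When no weight is prescribed, the second step reduces to the tridiagonal case of the optimal scaling theorem of Forsythe and Straus [10]. The idea of matching the moduli of the two extreme eigenvectors appears in [10, 11] and in the slackness conditions of [5].

Section II collects the background. Section III states the results, Section IV proves them, and Section V concludes. The computation specific to CR networks is in Appendix A.

## II. PRELIMINARIES

We fix the problem and recall two standard tools.

### *A. Distributed Consensus*

Consider a connected graph with $N$ nodes. A real $N\times N$ matrix $W$ is *admissible* if $W\mathbf 1=W^T\mathbf 1=\mathbf 1$ and $W_{uv}=0$ for distinct nonadjacent nodes $u,v$. Negative entries are allowed. The per-step convergence factor of the iteration $z\mapsto Wz$ is

$$r(W)=\|W-\mathbf 1\mathbf 1^T/N\|_2. \tag{1}$$

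The FDC problem is to minimize $r(W)$ over admissible matrices, and we write $s^*$ for the minimum. For symmetric $W$ with $r(W)<1$, the factor $r(W)$ is the Second Largest Eigenvalue Modulus (*SLEM*).

### *B. Symmetry of Graphs*

The function $r$ is convex, and it is invariant under transposition and under permutations of the nodes. Averaging $W$ over transposition and a group of permutations therefore does not increase $r$. If the permutations are automorphisms, the average is admissible. Hence some optimal matrix is symmetric and constant on edge orbits [1, 4], and $s^*$ is also the least *SLEM* of a convergent symmetric admissible matrix.

### *C. Matrices with Nonpositive Off-Diagonal Entries*

Call a real symmetric matrix, or its quadratic form, a *connected Z-matrix* if its off-diagonal entries are nonpositive and the nonzero ones form a connected graph. By the Perron–Frobenius theorem [12], its least eigenvalue is simple and has a positive eigenvector. We use this in the following form.

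**(PF)** A connected Z-matrix is positive semidefinite and singular if and only if it has a null vector with positive entries. Its kernel is then one-dimensional.

## III. MAIN RESULTS

A *layered network* with sizes $p_0,\dots,p_d\ge1$ consists of disjoint independent sets $V_0,\dots,V_d$ of these sizes. Its edges join every node of $V_{k-1}$ to every node of $V_k$, for $k=1,\dots,d$. The edges between $V_{k-1}$ and $V_k$ form *link* $k$, and $w_k$ denotes a common weight on them.

For $d\le2$ the network is a complete bipartite graph $K_{a,b}$ with $a\le b$. This graph is edge-transitive, so a constant weight is optimal, and $s^*=b/(2a+b)$ when $b\ge2$. **From now on $d\ge3$.**

The *local weights* are

$$w_k=\frac1{p_{k-1}+p_k},\qquad k=1,\dots,d. \tag{2}$$

Let $s_0$ be the largest eigenvalue of the $d\times d$ symmetric tridiagonal matrix with zero diagonal and $(k,k+1)$ entries

$$\sqrt{\frac{p_{k-1}\,p_{k+1}}{(p_{k-1}+p_k)(p_k+p_{k+1})}}. \tag{3}$$

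### *A. Chain of Rhombus (CR) Network*

The CR network of orders $n_1,\dots,n_m$ is the layered network with sizes $(1,n_1,1,n_2,\dots,1,n_m,1)$. Rhombus $i$ consists of links $2i-1$ and $2i$. Its local weight is $1/(n_i+1)$, and $s_0$ is the quantity reported as the optimal *SLEM* in [5].

Choose $h$ with $n_h=\max_i n_i$, and write $n=n_h$. For $s\in(s_0,1)$ put

$$\alpha=\frac{1+s}2,\qquad \beta=\frac{1-s}2,\qquad \kappa=\frac\alpha\beta,$$

$$\ell_0=0,\qquad \ell_i=\cfrac{n_i}{(n_i+1)s-\cfrac1{(n_i+1)s-n_i\ell_{i-1}}}. \tag{4}$$

Appendix A shows that all denominators in (4) are positive. Let $\ell=\ell_{h-1}$, and let $\ell'$ be the corresponding quantity computed from the other end of the chain, using $n_m,\dots,n_{h+1}$. For $t\in(0,1)$ define

$$M_{s,t}=\begin{bmatrix}\alpha X&0\\0&\beta Y\end{bmatrix}-n\ell\,uu^T-n\ell'\,u'u'^T, \tag{5}$$

where $u=(\alpha,0,\beta,0)^T$, $u'=(0,\alpha,0,\beta)^T$, and

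$$X=\begin{bmatrix}n+1-\frac1t&-1\\-1&n+1-\frac1{1-t}\end{bmatrix},\qquad
Y=\begin{bmatrix}\frac\kappa t-n-1&-1\\-1&\frac\kappa{1-t}-n-1\end{bmatrix}.$$

**Theorem 1.** *A CR network with $m\ge2$ has exactly one optimal matrix. It is symmetric and constant on links.*

*(a) The weights $1/(n_i+1)$ are optimal if and only if*

$$\frac{n-1}{n+1}\le s_0, \tag{6}$$

*and in that case $s^*=s_0$.*

*(b) If (6) fails, then $n_i<n$ for all $i\ne h$. There is exactly one pair $(s,t)\in(s_0,1)\times(0,1)$ for which $M_{s,t}$ has a positive null vector $(x,x',y,y')$ satisfying*

$$\frac{y^2-x^2}{t^2}=\frac{y'^2-x'^2}{(1-t)^2}. \tag{7}$$

*For this pair $s^*=s$, and the optimal weights are*

$$w_{2h-1}=(1-s)t,\qquad w_{2h}=(1-s)(1-t), \tag{8-a}$$

$$\frac1{w_{2h-2}}=n_{h-1}+1+\frac{n_{h-1}(y-x)}{2\ell(\alpha x+\beta y)}\qquad\text{if }h>1, \tag{8-b}$$

$$\frac1{w_{2h+1}}=n_{h+1}+1+\frac{n_{h+1}(y'-x')}{2\ell'(\alpha x'+\beta y')}\qquad\text{if }h<m. \tag{8-c}$$

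*Every other link keeps its local weight. The expression $t^2(1-t)^2\det M_{s,t}$ is a polynomial of degree at most four in $t$, and it vanishes at this pair together with its $t$-derivative.*

For a mirror-symmetric chain a single scalar equation remains.

**Corollary 1.** *In case (b), if $n_i=n_{m+1-i}$ for all $i$, then $t=1/2$ and $s^*$ is the unique root in $(\max\{s_0,\frac n{n+4}\},1)$ of*

$$\frac2{n\,\ell(s)}=\frac{1+s}{n-2}+\frac{(1-s)^2}{(n+4)s-n}. \tag{9}$$

Table 1 lists the three networks in the table of [5] that violate (6). Its last column contains rounded numerical solutions of the equations above.

| Orders | Value in [5] ($s_0$) | Actual *SLEM* of the weights $1/(n_i+1)$ | Optimal *SLEM* |
|---|---|---|---|
| $(2,20)$ | 0.8648 | 0.9048 | 0.8663 |
| $(1,50,1)$ | 0.8669 | 0.9608 | 0.9325 |
| $(2,50,2)$ | 0.8829 | 0.9608 | 0.9350 |

Table 1. CR networks on which the local weights are not optimal.

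The path with seven nodes has optimal *SLEM* $\cos(\pi/7)\approx0.9010$. The second row shows that replacing its middle node by a large rhombus slows the network down, so the speed-up described in [5] does not persist for large orders.

### *B. Layered Network*

Let $E$ be a set of links and let $\gamma\in(0,\infty)^E$. Consider the space of pairs $\phi,\psi\in\mathbf R^d$ with $\phi_k=\psi_k$ for all $k\notin E$. Throughout, quantities attached to the nonexistent links $0$ and $d+1$ are zero. On this space define the quadratic forms

$$A=\sum_{i=0}^d\frac{(\psi_i+\psi_{i+1})^2}{p_i},\qquad
B_\gamma=\sum_{i=0}^d\frac{(\phi_i-\phi_{i+1})^2}{p_i}+\sum_{k\in E}\frac{\psi_k^2-\phi_k^2}{\gamma_k}. \tag{10}$$

Let $\kappa(\gamma)$ be the least $\kappa>0$ with $\kappa B_\gamma-A\succeq0$, or $\infty$ if there is none. Lemma 4 below shows that this function is convex. It also shows that, if $\kappa(\gamma)$ is finite and some link lies outside $E$, then $\kappa(\gamma)$ is the simple largest eigenvalue of the pencil $(A,B_\gamma)$ and has a positive eigenvector $(\phi,\psi)$.

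Now let $H$ be the empty set, one layer, or two adjacent layers. Let $E$ be the set of links incident with $H$, and put

$$\Gamma_H=\{\gamma\in(0,\infty)^E:\ \gamma_j+\gamma_{j+1}=p_j\text{ for all }j\in H\}. \tag{11}$$

When nonempty, this set is a point or an open segment. The *design* $W_H$ is obtained by minimizing $\kappa=\kappa(\gamma)$ over $\Gamma_H$ and setting $s=(\kappa-1)/(\kappa+1)$ and

$$w_k=\frac{(1-s)\gamma_k}{p_{k-1}p_k}\qquad\text{for }k\in E, \tag{12-a}$$

$$\frac1{w_k}=p_{k-1}+p_k+\frac{p_k(\psi_{k-1}-\phi_{k-1})+p_{k-1}(\psi_{k+1}-\phi_{k+1})}{2\phi_k}\qquad\text{for }k\notin E. \tag{12-b}$$

We call $s$ the *value* of the design. Layer $j$ is *slow* for the design if

$$p_j\ge2\quad\text{and}\quad p_{j-1}w_j+p_{j+1}w_{j+1}<1-s.$$

**Theorem 2.** *In a layered network with $d\ge3$, the design $W_\emptyset$ has the local weights and the value $s_0$. Its set $O$ of slow layers is empty, one layer, or two adjacent layers. Choose $H$ as follows.*

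*(a) If $O=\emptyset$, take $H=\emptyset$. This is the only case in which the local weights are optimal.*

*(b) If $W_{\{j\}}$ has no slow layer for some $j\in O$, take $H=\{j\}$.*

*(c) Otherwise, for each $j\in O$ the design $W_{\{j\}}$ has exactly one slow layer $j'$. Take $H=\{j,j'\}$ if $O=\{j\}$, and $H=\{i',j'\}$ if $O=\{i,j\}$. In both cases $H$ consists of two adjacent layers.*

*Then $W_H$ is optimal and $s^*$ is its value. In particular, the optimal weights (12) equal the local weights outside at most five consecutive links. The matrix $W_H$ remains optimal if arbitrary edges are added inside layers that do not belong to $H$.*

*For each design used above, the minimizer $\gamma$ exists and is unique. If the set (11) is a segment and some link lies outside $E$, the minimizer is the unique point of that segment where $\kappa(\gamma)<\infty$ and*

$$\sum_{k\in E}(-1)^k\,\frac{\psi_k^2-\phi_k^2}{\gamma_k^2}=0. \tag{13}$$

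Two slow layers do occur. For the sizes $(1,8,8,1)$ we have $s_0=1/3$ and $O=\{1,2\}$.

The last result measures the gain over the local weights.

**Corollary 2.** *Let $s_{\rm loc}$ be the SLEM of the local weights on a layered network with $d\ge3$. Then*

$$1-s^*<2(1-s_{\rm loc}).$$

*The constant $2$ is best possible. In a CR network with $m\ge2$ in which one order $n$ tends to infinity and the others stay fixed,*

$$1-s^*=\frac4n+O(n^{-2}),\qquad 1-s_{\rm loc}\le\frac2{n+1}.$$

## IV. PROOFS OF MAIN RESULTS

We reduce the problem to a convex program on a path, prove the two main lemmas, and then deduce the results of Section III.

### *A. Stratification*

For $c\in\mathbf R^d$, let $L(c)$ be the Laplacian with weight $c_k/(p_{k-1}p_k)$ on each edge of link $k$. Averaging an admissible matrix over transposition and over permutations within the layers gives a matrix of the form $I-L(c)$.

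The vectors supported on $V_j$ with sum zero form a space of dimension $p_j-1$. On this space $L(c)$ is multiplication by

$$D_j(c)=\frac{c_j+c_{j+1}}{p_j}.$$

These eigenvalues are present exactly for $j\in J=\{j:p_j\ge2\}$. The orthogonal complement of all these spaces consists of the layer-constant vectors $f=(f_0,\dots,f_d)$. Define the *flow* of $f$ by $\phi_k=c_k(f_k-f_{k-1})$. Then

$$\|f\|^2=\sum_ip_if_i^2,\qquad f^TL(c)f=\sum_kc_k(f_k-f_{k-1})^2,\qquad p_i(L(c)f)_i=\phi_i-\phi_{i+1}. \tag{14}$$

Let $\lambda_-(c)$ and $\lambda_+(c)$ be the least and the largest eigenvalue of $L(c)$ on layer-constant vectors orthogonal to $\mathbf 1$. By the Rayleigh principle, $\lambda_-$ is concave and $\lambda_+$ is convex.

Testing on a vector with a single jump shows that $\lambda_-(c)>0$ forces every $c_k>0$. For positive $c$, testing on the indicator of $V_j$ gives $D_j(c)\le\lambda_+(c)$.

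Let $\Delta$ be the $d\times d$ diagonal matrix with entries $\Delta_k=1/p_{k-1}+1/p_k$. Let $Z$ be symmetric tridiagonal with zero diagonal and $Z_{k,k+1}=1/p_k$. Put

$$G=\Delta-Z,\qquad \hat G=\Delta+Z,\qquad C=\operatorname{diag}(c).$$

Then $\phi^TG\phi$ is the first sum in $B_\gamma$, and $\psi^T\hat G\psi=A$.

For positive $c$, the map $f\mapsto\phi$ is a bijection from the layer-constant vectors orthogonal to $\mathbf 1$ onto $\mathbf R^d$. By (14) it conjugates $L(c)$ to $CG$. Changing the sign of every second coordinate turns $G$ into $\hat G$. Therefore

$$\lambda_-(c)\ge1\iff G-C^{-1}\succeq0,\qquad \lambda_+(c)\le\kappa\iff\kappa C^{-1}-\hat G\succeq0. \tag{15}$$

Applying (PF) to $G-\lambda_-C^{-1}$ and to $\lambda_+C^{-1}-\hat G$ gives the following classical fact for positive $c$.

**(F)** A layer-constant eigenvector for $\lambda_-$ is strictly monotone. The consecutive differences of a layer-constant eigenvector for $\lambda_+$ are nonzero and alternate in sign.

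For $S\subseteq J$ consider the convex program

$$P(S):\qquad\min\ \lambda_+(c)\quad\text{s.t.}\quad\lambda_-(c)\ge1,\quad D_j(c)\ge1\ \text{ for }j\in S. \tag{16}$$

**Lemma 1.** *The program $P(S)$ has a unique solution.*

We denote this solution by $c^S$ and its objective value by $\kappa^S$.

*Proof.* Large multiples of a positive vector are feasible. The feasible set is closed, and on it $0<c_k\le p_kD_k(c)\le p_k\lambda_+(c)$. Hence a solution exists.

Let $c$ and $c'$ be solutions. Their midpoint is also a solution, and we let $g$ be a layer-constant eigenvector of the midpoint for $\kappa^S$. The numbers $g^TL(c)g$ and $g^TL(c')g$ are at most $\kappa^S\|g\|^2$, and their mean equals this bound. So $g$ is an eigenvector of both $L(c)$ and $L(c')$ for $\kappa^S$. Summing the last identity of (14) over $i<k$ gives

$$c_k(g_k-g_{k-1})=-\kappa^S\sum_{i<k}p_ig_i=c_k'(g_k-g_{k-1}).$$

By (F), $c=c'$. ∎

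**Lemma 2.** *We have $s^*=(\kappa^J-1)/(\kappa^J+1)$, and $W^*=I-(1-s^*)L(c^J)$ is the only optimal matrix of the form $I-L(c)$. If $H\subseteq J$ and $c^H=c^J$, then $W^*$ remains optimal when edges are added inside layers outside $H$.*

*Proof.* Put $\sigma=(\kappa^J-1)/(\kappa^J+1)$. The spectrum of $L(c^J)$ on $\mathbf 1^\perp$ lies in $[1,\kappa^J]$, so $r(I-(1-\sigma)L(c^J))\le\sigma$.

Conversely, suppose that $r(I-L(c))=s\le\sigma$. Then $c/(1-s)$ is feasible for $P(J)$, and its objective value is at most $(1+s)/(1-s)\le\kappa^J$. Hence $s=\sigma$ and $c=(1-\sigma)c^J$.

For the last statement, average an admissible matrix of the enlarged network over transposition and all permutations within layers. This does not increase $r$. The result is $I-L(c)-L'$, where $L'$ is a weighted Laplacian whose edges lie inside layers outside $H$. The matrix $L'$ annihilates the layer-constant vectors and the vectors supported on layers of $H$. If the average has convergence factor $s<1$, it follows as before that $c/(1-s)$ is feasible for $P(H)$ and that $(1+s)/(1-s)\ge\kappa^H=\kappa^J$. ∎

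### *B. Nonadjacent Layers*

**Lemma 3.** *If $\lambda_-(c)\ge1$ and $|i-j|\ge2$, then $D_i(c)>1$ or $D_j(c)>1$.*

*Proof.* Let $f$ equal $1/p_i$ on $V_i$, $-1/p_j$ on $V_j$, and zero elsewhere. Then $f\perp\mathbf 1$. Since no link joins the two layers,

$$f^TL(c)f=\frac{D_i}{p_i}+\frac{D_j}{p_j},\qquad\|f\|^2=\frac1{p_i}+\frac1{p_j}.$$

If $D_i,D_j\le1$, then $\lambda_-(c)=1$ and $f$ is an eigenvector for it. By (F), $f$ is strictly monotone. This is impossible, because $f$ vanishes on $d-1\ge2$ layers. ∎

### *C. Optimal Completion of Prescribed Weights*

**Lemma 4.** *For every set $E$ of links and every $\gamma\in(0,\infty)^E$,*

$$\kappa(\gamma)=\min\{\lambda_+(c):\ \lambda_-(c)\ge1,\ c|_E=\gamma\}, \tag{17}$$

*where $\min\emptyset=\infty$. In particular $\kappa(\gamma)$ is convex.*

*Suppose that some link lies outside $E$. Then $\kappa(\gamma)<\infty$ if and only if $B_\gamma\succ0$, and in that case the following hold.*

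*(i) The kernel of $\kappa(\gamma)B_\gamma-A$ is spanned by a positive pair $(\phi,\psi)$.*

*(ii) The minimum in (17) is attained at $c_k=\phi_k/(G\phi)_k$, and this vector has $\lambda_-(c)=1$.*

*(iii) The function $\kappa$ is differentiable at $\gamma$, with*

$$\frac{\partial\kappa}{\partial\gamma_k}=\frac{\kappa(\gamma)}{B_\gamma(\phi,\psi)}\cdot\frac{\psi_k^2-\phi_k^2}{\gamma_k^2}. \tag{18}$$

*Proof.* Let $c$ be positive with $c|_E=\gamma$. Since $\phi_k=\psi_k$ outside $E$, the terms involving the other entries of $c$ cancel in the identity

$$(\kappa B_\gamma-A)(\phi,\psi)=\kappa\,\phi^T(G-C^{-1})\phi+\psi^T(\kappa C^{-1}-\hat G)\psi. \tag{19}$$

Together with (15), this shows that $\kappa(\gamma)\le\lambda_+(c)$ for every $c$ allowed in (17). If $E$ contains all links, then $\phi$ and $\psi$ vary independently, and (17) follows at once from (15) and (19).

Now suppose that some link lies outside $E$ and that $\kappa=\kappa(\gamma)$ is finite. The form $K=\kappa B_\gamma-A$ is positive semidefinite, and it is singular by the minimality of $\kappa$.

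Take as coordinates $\phi_k$ and $\psi_k$ for $k\in E$, and their common value for $k\notin E$. The mixed terms of $K$ are $-2\kappa\phi_k\phi_{k+1}/p_k$ and $-2\psi_k\psi_{k+1}/p_k$. Their graph consists of two paths glued at the links outside $E$, so $K$ is a connected Z-matrix. Statement (i) follows from (PF).

The equations for the null vector are

$$(G\phi)_k=\frac{\phi_k}{\gamma_k},\quad(\hat G\psi)_k=\frac{\kappa\psi_k}{\gamma_k}\quad(k\in E),\qquad\kappa(G\phi)_k=(\hat G\psi)_k\quad(k\notin E).$$

The vector $\hat G\psi$ is positive, so $G\phi$ is positive too. Thus $c_k=\phi_k/(G\phi)_k$ defines a positive vector with $c|_E=\gamma$ and

$$G\phi=C^{-1}\phi,\qquad\hat G\psi=\kappa C^{-1}\psi. \tag{20}$$

Both matrices in (15) now have positive null vectors. By (PF) they are positive semidefinite and singular, so $\lambda_-(c)=1$ and $\lambda_+(c)=\kappa$. This proves (ii) and (17). Convexity follows because (17) is a partial minimization of a convex program.

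Next, $\kappa B_\gamma=K+A$ is a sum of positive semidefinite forms, and $A$ is positive on the positive pair that spans the kernel of $K$. Hence $B_\gamma\succ0$. Conversely, $B_\gamma\succ0$ clearly implies $\kappa(\gamma)<\infty$.

On the open set where $B_\gamma\succ0$, the number $\kappa(\gamma)$ is a simple eigenvalue of a definite pencil and is therefore differentiable. The first-order perturbation formula

$$(\partial\kappa)\,B_\gamma(\phi,\psi)+\kappa\,(\partial B_\gamma)(\phi,\psi)=0$$

gives (18). ∎

### *D. Proof of Theorem 2*

*Step 1: identification of the designs.* Suppose that $H\subseteq J$ satisfies

$$D_j(c^H)=1\quad\text{for all }j\in H. \tag{21}$$

Let $E$ be the set of links incident with $H$. Then $c^H|_E\in\Gamma_H$. Conversely, every $c$ with $\lambda_-(c)\ge1$ and $c|_E\in\Gamma_H$ is feasible for $P(H)$. By (17) and Lemma 1, $c^H|_E$ is the unique minimizer of $\kappa(\gamma)$ on $\Gamma_H$. If some link lies outside $E$, its completion from Lemma 4(ii) is $c^H$.

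Put $\kappa=\kappa^H$ and $1-s=2/(\kappa+1)$. The weights of $I-(1-s)L(c^H)$ are $w_k=(1-s)c^H_k/(p_{k-1}p_k)$, which on $E$ is (12-a). For $k\notin E$, adding the two equations (20) gives

$$\frac{(\kappa+1)\phi_k}{c^H_k}=2\Delta_k\phi_k+\frac{\psi_{k-1}-\phi_{k-1}}{p_{k-1}}+\frac{\psi_{k+1}-\phi_{k+1}}{p_k},$$

which is (12-b). Thus $W_H=I-(1-s)L(c^H)$, and its slow layers are exactly the $j\in J$ with $D_j(c^H)<1$.

If $\Gamma_H$ is a segment, its direction is $((-1)^k)_{k\in E}$. When some link lies outside $E$, the convex function $\kappa(\gamma)$ is differentiable on the open set where it is finite. By (18), its minimizer on the segment is characterized by (13).

*Step 2: the empty set.* Condition (21) holds trivially for $H=\emptyset$, and (12-b) then gives the local weights. With $s=(\kappa-1)/(\kappa+1)$, the matrix of $\kappa B_\gamma-A$ is

$$\kappa G-\hat G=(\kappa+1)(s\Delta-Z). \tag{22}$$

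The matrix $\Delta^{-1/2}Z\Delta^{-1/2}$ has the entries (3), so the value of $W_\emptyset$ is $s_0$. Lemma 3 applied to $c^\emptyset$ gives the stated form of $O$.

If $O=\emptyset$, then $c^\emptyset$ is feasible for $P(J)$ and hence equals $c^J$. Conversely, if the local weights are optimal, Lemma 2 gives $(1-s_0)c^\emptyset=(1-s^*)c^J$. Applying $\lambda_+$ gives $1+s_0=1+s^*$. Hence $c^\emptyset=c^J$ and $O=\emptyset$.

*Step 3: one layer.* Deleting constraints that are strict at the solution of a convex program leaves that point optimal. Let $j\in O$. If $D_j(c^{\{j\}})>1$, we would therefore have $c^{\{j\}}=c^\emptyset$, contradicting $j\in O$. So $\{j\}$ satisfies (21).

If $W_{\{j\}}$ has no slow layer, then $c^{\{j\}}$ is feasible for $P(J)$ and equals $c^J$. Otherwise, by Lemma 3, its slow layers lie in $\{j-1,j+1\}$ and cannot include both. There is then exactly one slow layer $j'$, and $|j'-j|=1$.

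*Step 4: two layers.* Let $T=\{j\in J:D_j(c^J)=1\}$. Deleting the strict constraints gives $c^T=c^J$, so $T$ satisfies (21). By Lemma 3, $T$ has at most two elements, and they are adjacent if there are two.

Suppose that $S\subseteq J$ and that $c^S$ violates exactly one constraint $D_i\ge1$ of $P(J)$. We claim that $i\in T$. Otherwise $c^S$ would be feasible for $P(T)$ with $\kappa^S\le\kappa^J=\kappa^T$. Lemma 1 would then give $c^S=c^T=c^J$, which violates no constraint.

In case (c), the claim gives $j'\in T$ for every $j\in O$. If $O=\{j\}$, the claim for $S=\emptyset$ also gives $j\in T$, so $T=\{j,j'\}$. If $O=\{i,j\}$, then $i$ and $j$ have opposite parity, and so do $i'$ and $j'$. Hence $i'\ne j'$ and $T=\{i',j'\}$.

In every case the chosen set $H$ satisfies (21) and $c^H=c^J$. Step 1 and Lemma 2 show that $W_H$ is optimal, also after edges are added inside the other layers. Finally, $E$ consists of at most three consecutive links, and the correction in (12-b) vanishes unless $k$ is next to $E$. ∎

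### *E. Proof of Theorem 1*

In a CR network, $J$ contains only odd layers. Layer $2i-1$ is slow for the local weights exactly when $2/(n_i+1)<1-s_0$. Thus $O=\emptyset$ is equivalent to (6), which proves (a).

No two odd layers are adjacent. If (6) fails, we therefore have $O=\{2h-1\}$, and $n_i<n$ for $i\ne h$. The two neighboring layers have size one and cannot be slow. By Step 3 above, the optimum is $W_{\{2h-1\}}$. Appendix A evaluates this design and obtains the formulas in (b) and Corollary 1.

It remains to prove uniqueness among all admissible matrices. Since $d\ge4$ and $|E|\le2$, Lemma 4(ii) gives $\lambda_-(c^J)=1$. Hence there are nonzero layer-constant vectors $f,g\perp\mathbf 1$ with $W^*f=s^*f$ and $W^*g=-s^*g$. They have the sign patterns described in (F).

Let $W$ be any optimal matrix. Its average is $W^*$ by Lemma 2. Permutations within layers fix $f$, so $f^TWf=s^*\|f\|^2$. Since $\|Wf\|\le s^*\|f\|$, equality in the Cauchy–Schwarz inequality gives $Wf=s^*f$. In the same way $Wg=-s^*g$. Thus $W-W^*$ annihilates $\mathbf 1$, $f$ and $g$.

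The row of a node in an odd layer is supported on three nodes, one in each of three consecutive layers. On these nodes the two differences of $f$ have the same sign, while those of $g$ have opposite signs. The restrictions of $\mathbf 1,f,g$ are therefore linearly independent, so this row of $W-W^*$ vanishes.

The same argument applies to $W^T$. Every edge has an endpoint in an odd layer, so $W-W^*$ is diagonal. Its row sums vanish, and hence $W=W^*$. ∎

### *F. Proof of Corollary 2*

The local weights correspond to the vector $c^0=(1-s_0)c^\emptyset$, whose entries are $1/\Delta_k$. By Lemma 4(ii) and (22), $\lambda_\pm(c^0)=1\pm s_0$. With $\delta_j=D_j(c^0)\le1+s_0$, it follows that

$$1-s_{\rm loc}=\min\Big\{1-s_0,\ \min_{j\in J}\delta_j\Big\}.$$

Since $\kappa^J\ge\kappa^\emptyset$, we have $1-s^*\le1-s_0$. The diagonal entries of the second matrix in (15) give $c^J_k\le\kappa^Jc^0_k$. Hence $1\le D_j(c^J)\le\kappa^J\delta_j$ for $j\in J$, and

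$$1-s^*=\frac2{\kappa^J+1}<2\delta_j.$$

This proves the general inequality.

Now let $n=n_h\to\infty$ in a CR network with the other orders fixed. Here $\delta_{2h-1}=2/(n+1)$, so $1-s_{\rm loc}\le2/(n+1)$ and $\kappa^J\ge(n+1)/2$.

For an upper bound, delete the term $i=2h-1$ from $\sum_i(\phi_i-\phi_{i+1})^2/p_i$. The remaining form does not depend on $n$, and it is positive definite because $\phi_0=\phi_{d+1}=0$. So $G\succeq\varepsilon I$ for some $\varepsilon>0$ independent of $n$.

For $n\ge2/\varepsilon$, take $c_{2h-1}=c_{2h}=n/2$ and $c_k=1/\varepsilon$ on all other links. Then $\lambda_-(c)\ge1$ by (15). Also $D_{2h-1}(c)=1$, and the other constraints of $P(J)$ hold by Lemma 3.

The two links of rhombus $h$ alone have largest Laplacian eigenvalue $n/2+1$. The other links contribute at most $(4/\varepsilon)\|f\|^2$ to the quadratic form in (14). Thus $\kappa^J\le n/2+1+4/\varepsilon$. We conclude that $\kappa^J=n/2+O(1)$ and $1-s^*=4/n+O(n^{-2})$. ∎

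## V. CONCLUSION

We have solved the FDC problem for all chains of rhombuses and for all chains of completely joined independent layers. With at least four layers, the local weights $1/(p_{k-1}+p_k)$ are optimal exactly when no layer is slow for them. Otherwise the obstruction lies in one layer or in two adjacent layers, and the optimum differs from the local weights on at most five links. For CR networks the correction concerns the largest rhombus and the links next to it, and it can nearly double the spectral gap.

The proofs use the path structure through the two Z-matrices in (15). Networks in which the layers branch or form a cycle are not covered by this argument.

## APPENDIX A

(Evaluation of the optimal design for a CR network)

Assume that (6) fails. Then $E=\{2h-1,2h\}$, and $\Gamma_{\{2h-1\}}$ consists of the points $\gamma=(nt,n(1-t))$ with $0<t<1$. Write

$$(x,x',y,y')=(\phi_{2h-1},\phi_{2h},\psi_{2h-1},\psi_{2h}).$$

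Since $c^J\ne c^\emptyset$, Lemma 1 gives $s^*>s_0$. Fix $s\in(s_0,1)$, let $\kappa=\alpha/\beta$, and consider the form

$$F=\frac{\kappa B_\gamma-A}{\kappa+1}=\alpha B_\gamma-\beta A.$$

By (22), the block of $F$ on the links outside $E$ is a principal submatrix of $s\Delta-Z\succ0$. It consists of a left and a right tridiagonal block, one of which may be absent.

Gaussian elimination in $s\Delta-Z$ from the left has positive pivots $\tau_k$. With the convention $1/\tau_0=0$, they satisfy

$$\tau_{2i-1}=\frac{(n_i+1)s}{n_i}-\frac1{\tau_{2i-2}},\qquad\tau_{2i}=\frac{(n_i+1)s}{n_i}-\frac1{n_i^2\tau_{2i-1}}.$$

Hence $1/\tau_{2i}=\ell_i$, and the denominators in (4) are the positive numbers $n_i\tau_{2i-1}$ and $n_i\tau_{2i}$.

The left block is coupled to the other variables only through the term $-2\phi_{2h-2}(\alpha x+\beta y)$. Eliminating it contributes $-\ell(\alpha x+\beta y)^2$ to the form, and back substitution gives

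$$\phi_{2h-2}=\ell(\alpha x+\beta y),\qquad\phi_k=\frac{\phi_{k+1}}{p_k\tau_k}\quad(k<2h-2). \tag{23}$$

In the same way, the right block contributes $-\ell'(\alpha x'+\beta y')^2$ and gives $\phi_{2h+1}=\ell'(\alpha x'+\beta y')$.

The block of $F$ on $(x,x',y,y')$ is $\operatorname{diag}(\alpha X,\beta Y)/n$. The Schur complement is therefore $M_{s,t}/n$. Back substitution preserves positivity, so $M_{s,t}$ has a positive null vector exactly when $F$ does. By (PF) and Lemma 4, this happens exactly when $\kappa=\kappa(\gamma)$.

Condition (13) becomes (7). Theorem 2 now gives the existence and uniqueness of $(s,t)$, together with $s=s^*$. Substituting (23) and its mirror image into (12) gives (8).

At this pair the kernel of $M_{s,t}$ is spanned by $v=(x,x',y,y')^T$, so its adjugate is a multiple of $vv^T$. Consequently $\partial_t\det M_{s,t}$ is a multiple of

$$v^T(\partial_tM_{s,t})v=\alpha\left(\frac{x^2-y^2}{t^2}-\frac{x'^2-y'^2}{(1-t)^2}\right)=0.$$

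Each of $1/t$ and $1/(1-t)$ occurs in only two entries of $M_{s,t}$, which gives the bound on the degree. This completes the proof of Theorem 1(b).

Finally, suppose that the chain is mirror-symmetric. The unique largest rhombus is then the central one, and $\ell=\ell'>0$. Uniqueness of the pair gives $t=1/2$. Since the kernel is one-dimensional, its positive generator has $x=x'$ and $y=y'$. For such vectors (7) holds automatically, and the null equations read

$$(n-2)x=n\ell(\alpha x+\beta y)=(2\kappa-n-2)y.$$

In particular $n>2$. These equations have a positive solution exactly when $2\kappa>n+2$ and

$$n\ell\left(\frac\alpha{n-2}+\frac\beta{2\kappa-n-2}\right)=1.$$

Since $2\kappa-n-2=((n+4)s-n)/(1-s)$, the two conditions are $s>n/(n+4)$ and (9). Every such root in $(s_0,1)$ yields a pair as in Theorem 1(b), so there is exactly one. This proves Corollary 1. ∎

## REFERENCES

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, pp. 65–78, 2004.

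[2] S. Boyd, P. Diaconis and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, pp. 667–689, 2004.

[3] S. Boyd, P. Diaconis, J. Sun and L. Xiao, "Fastest mixing Markov chain on a path," *American Mathematical Monthly*, vol. 113, pp. 70–74, 2006.

[4] S. Boyd, P. Diaconis, P. Parrilo and L. Xiao, "Fastest mixing Markov chain on graphs with symmetries," *SIAM Journal on Optimization*, vol. 20, pp. 792–819, 2009.

[5] S. Jafarizadeh, "Fastest distributed consensus averaging problem on chain of rhombus networks," arXiv:1006.3537, 2010.

[6] S. Jafarizadeh, "Fastest mixing Markov chain on symmetric K-partite network," arXiv:1008.2588, 2010.

[7] S. Jafarizadeh, "Fastest distributed consensus on petal networks," arXiv:1009.4971, 2010.

[8] J. A. Fill and J. Kahn, "Comparison inequalities and fastest-mixing Markov chains," *Annals of Applied Probability*, vol. 23, pp. 1778–1816, 2013.

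[9] S. Jafarizadeh, "Fastest mixing reversible Markov chain: clique lifted graphs and subgraphs," arXiv:2501.02421, 2025.

[10] G. E. Forsythe and E. G. Straus, "On best conditioned matrices," *Proceedings of the American Mathematical Society*, vol. 6, pp. 340–345, 1955.

[11] G. H. Golub and J. M. Varah, "On a characterization of the best $\ell_2$-scaling of a matrix," *SIAM Journal on Numerical Analysis*, vol. 11, pp. 472–479, 1974.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013, Chapter 8.
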